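# The Complexity of Testing Optimistic Closure

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how hard it is to check whether a given finite MDP satisfies the optimistic closure assumption of Wang, Wang, Du and Krishnamurthy. The exact problem is coNP-hard for every admissible link function, even for Bellman complete MDPs with 18 states. For the identity link, we give a randomized test that accepts every closed MDP and detects any violation of size $\varepsilon$ in time $(N/\varepsilon)^{O(\log^2|\mathcal S|)}$, where $N$ is the input length and $\mathcal S$ is the state space. The exponent is optimal under the randomized Exponential Time Hypothesis. We also prove that closure under bonus matrices of rank about $\log_2|\mathcal S|$ implies closure under all bonuses, and that this threshold is sharp up to an additive constant.

## 1 Introduction

Guarantees for reinforcement learning with function approximation rest on assumptions that tie the features to the environment. We ask whether such an assumption can be checked when the environment is finite and fully known. This is the position of anyone who designs a benchmark or proposes an example meant to satisfy it.

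For the linear MDP assumption (Jin et al., 2020), Gaussian elimination suffices. Wang et al. (2019) introduced a weaker condition, *optimistic closure*, under which optimistic value iteration still has $\sqrt T$ regret. It requires every upper confidence function to have a generalized linear Bellman backup. In feature dimension $d$ these functions have $\Theta(d^2)$ real parameters, so a direct search for a violation takes time exponential in $d^2$.

We show that the exact problem is coNP-hard. Hence, unless NP = coNP, optimistic closure has no short, efficiently checkable certificate of the kind that a factorization of the transition matrix provides for linear MDPs.

Violations that are not too small are much easier to find. With the identity link, any violating function can be compressed to its restriction to the span of $O(\log|\mathcal S|)$ feature vectors, and a proof of violation can be rebuilt from that restriction by convex programming. The restriction has $O(\log^2|\mathcal S|)$ parameters, which is few enough to guess. A matching reduction shows that this many parameters are needed. At inverse polynomial accuracy, the complexity is therefore $N^{\Theta(\log^2 N)}$ under the randomized Exponential Time Hypothesis.

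## 2 Preliminaries

The input is an MDP with finite state and action sets $\mathcal S$ and $\mathcal A$, where $|\mathcal S|\ge2$, together with features $\phi(s,a)$ in the unit ball of $\mathbb R^d$. Transition probabilities $P$, mean rewards $r$ and features are rational and listed explicitly. Put $X_s=\{\phi(s,a):a\in\mathcal A\}$ and $X=\bigcup_sX_s$. The horizon is at least 2. At every step but the last, the Bellman backup of a function $g$ of the features is
$$\mathcal Tg(s,a)=r(s,a)+\sum_{s'}P(s'\mid s,a)\max_{x\in X_{s'}}g(x).$$

### 2.1 Function approximation

We use the link functions of Wang et al. (2019).

**Assumption 1.** The link $f:[-1,1]\to[-1,1]$ satisfies $0<\kappa\le|f'|\le K$ and $|f''|\le M$.

The class $\mathcal G$ consists of the functions $f(\langle\theta,\phi\rangle)$ with $\|\theta\|\le1$. With $\|x\|_A=\sqrt{x^\top Ax}$, the class $\mathcal G_{\rm up}$ consists of
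$$g(x)=\min\{1,\ f(\langle\theta,x\rangle)+\|x\|_A\},\qquad\|\theta\|\le1,\quad0\preceq A\preceq\Gamma^2I.$$
The bonus multiplier is absorbed into $A$, and the *rank* of $g$ means the rank of $A$. The positive integer $\Gamma$ is given in unary, and $N$ denotes the total input length.

### 2.2 Expressivity assumptions: closure and its defect

*Optimistic closure* states that $\mathcal Tg\in\mathcal G$ for all $g\in\mathcal G_{\rm up}$. *Bellman completeness* states this only for $g$ of rank zero.

**Definition 1.** The *defect* of the MDP is
$$\sup_{g\in\mathcal G_{\rm up}}\ \inf_w\ \|\mathcal Tg-f(\langle w,\phi\rangle)\|_\infty.$$
Here $w$ ranges over all vectors for which the expression is defined, and over all of $\mathbb R^d$ for the identity link. The MDP is *closed* if its defect is zero. It is *closed up to rank $j$* if the supremum over $g$ of rank at most $j$ is zero.

The defect concerns the form of the backup and does not charge for the length of $w$. Wang et al. treat their tabular and linear examples in the same way. Our lower bounds hold whether or not $\|w\|\le1$ is required.

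We need two elementary facts, proved in Appendix A.

**Fact 1.** Let $f$ be the identity. If $r$ is not linear in $\phi$, closure fails at $g=0$. Otherwise one can compute in polynomial time at most $N$ vectors $\mu\in\mathbb Q^{\mathcal S}$, each with $\|\mu\|_1\le N$, with the following property. Put
$$F_\mu(g)=\sum_s\mu_s\max_{x\in X_s}g(x).$$
Then $\mathcal Tg$ is linear if and only if every $F_\mu(g)$ is zero, and its distance from the linear functions is at most $\max_\mu|F_\mu(g)|$.

**Fact 2.** For real numbers $a_0,\dots,a_m$ with $m\ge1$,
$$\sum_{I\subseteq[m]}(-1)^{|I|}\max_{j\in I\cup\{0\}}a_j=-\Big(\min_{j\ge1}a_j-a_0\Big)_+.$$

### 2.3 Related work

Work on these assumptions has mostly concerned learning. Minimax regret is known for linear MDPs (He et al., 2023). Linear Bellman completeness suffices statistically (Zanette et al., 2020), and efficient algorithms were given by Golowich and Moitra (2024) for few actions and by Fan (2026) for arbitrary finite action sets. Golowich and Moitra differentiate the completeness identity to obtain information about greedy policies, and our Lemma 1 has a similar starting point.

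Sethi et al. (2026) test the linear MDP assumption statistically from observed transitions. Froese et al. (2026) prove hardness results for verifying inequalities between piecewise linear functions, such as zonotope containment. Closure is instead an identity between functions with curved pieces. We know of no earlier upper or lower bound for checking it, beyond exhaustive search.

Several ingredients have classical sources. Branching according to how often a variable occurs goes back to Fredman and Khachiyan (1996). Describing a hypothesis by a few points and side information is the idea of sample compression (Littlestone and Warmuth, 1986). Forcing many variables to be Boolean through one square, as in Lemma 6, is due to Pardalos and Vavasis (1991) and Matsui (1996).

## 3 On bonuses and ellipsoids

The function $x\mapsto\langle\theta,x\rangle+\|x\|_A$ is the support function of an ellipsoid with center $\theta$ and dimension $\operatorname{rank}A$. This lets us turn questions about inscribed ellipsoids into questions about closure.

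Let $\mathcal P=\{w\in\mathbb R^n:\langle q,w\rangle\le1\text{ for all }q\in C\}$, where $C$ is a finite set of rational vectors. Let $o_1,\dots,o_m$ be rational *target* vectors. Assume that $\mathcal P$, $C$ and the vectors $2o_j$ lie in the ball of integer radius $\Lambda$. The *reach* of an ellipsoid $E$ is $\min_j\max_{w\in E}\langle o_j,w\rangle$.

**Proposition 1.** Fix a link satisfying Assumption 1. Given the data above, $\Gamma$, and a rational $\beta\in(0,1)$, one can construct an MDP with $2^m+2$ states, in time polynomial in $2^m$ and the data, such that:

(a) If every ellipsoid in $\mathcal P$ of dimension at most $j$ has reach below $1-\beta$, then $\mathcal Tg\in\mathcal G$ for all $g\in\mathcal G_{\rm up}$ of rank at most $j$.

(b) If some ellipsoid in $\mathcal P$ has reach at least 1, the defect is $\Omega(2^{-m}\beta^2\Lambda^{-4}\Gamma^{-1})$.

*Proof.* Let $d=n+1$ and $\lambda=c_f\beta/(\Lambda^3\Gamma)$, where $c_f>0$ is a small rational depending only on $f$. All rewards are zero. The states are as follows.

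- For each $I\subseteq[m]$, a state $s_I$ has features $\lambda q$ for $q\in C$ and $\lambda(1+\beta/2)o_i$ for $i\in I$. Their last coordinate is zero, and features are repeated to fill the action set.
- An absorbing state has zero features. Every action at every $s_I$ leads to it.
- At the initial state, every action has the last basis vector as its feature. One action leads to a uniformly random $s_I$ with $|I|$ even, and the others to a uniformly random $s_I$ with $|I|$ odd.

Fix $g\in\mathcal G_{\rm up}$. On the features of the states $s_I$, the uncapped function is within $(K+\Gamma)\lambda\Lambda\le\kappa$ of $f(0)$. Its values therefore lie in the range of $f$, and the cap has no effect.

The backup equals $f(0)$ away from the initial state. By Fact 2, its two values at the initial state differ by $2^{1-m}\Delta_+$, where
$$\Delta=\min_i g\big(\lambda(1+\beta/2)o_i\big)-\max_{q\in C}g(\lambda q).$$
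If $\Delta\le0$, a parameter of norm at most 1 supported on the last coordinate represents $\mathcal Tg$. If $\Delta>0$, two equal features have different backups, and the defect is at least $2^{-m}\Delta$.

Restrict $\theta$ and $A$ to the first $n$ coordinates. Let $E$ be the ellipsoid with support function $h(q)=f'(0)\langle\theta,q\rangle+\|q\|_A$, and put $\tau=\max_Ch$. The bound on $\mathcal P$ gives $\max_{q\in C}\langle q,w\rangle\ge\|w\|/\Lambda$ for all $w$. Hence $\tau\ge\kappa\|\theta\|/\Lambda$, and $\tau=0$ only if $E=\{0\}$. For $\|q\|\le\Lambda$, Taylor's theorem gives
$$|g(\lambda q)-f(0)-\lambda h(q)|\le M\lambda^2\Lambda^2\|\theta\|^2/2\le\lambda\tau\beta/8.$$
Thus $\Delta$ is within $\lambda\tau\beta/4$ of $\lambda\big((1+\beta/2)\min_ih(o_i)-\tau\big)$.

If $\Delta>0$, then $\tau>0$, and $E/\tau\subseteq\mathcal P$ has reach at least $(1-\beta/4)/(1+\beta/2)\ge1-\beta$. This proves (a).

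For (b), scale the given ellipsoid by $\sigma=\min\{1,\kappa\}/\Lambda$. The result arises from admissible $\theta$ and $A$. It has $\tau\le\sigma$ and reach at least $\sigma$, so $\Delta\ge\lambda\sigma\beta/4$. ∎

As a first consequence, bonuses of bounded rank do not detect every violation.

**Proposition 2.** For each $m\ge2$, some MDP with $2^m+2$ states is closed up to rank $m-2$ but is not closed.

*Proof.* Let $\delta=1/(4m)$ and $\beta=\delta^2$. Define $\mathcal P\subset\mathbb R^m$ by $|w_i|\le1$ and $w_i\pm\delta w_j\le1+\delta^2$ for $i\ne j$. Take the basis vectors as targets. The unit ball lies in $\mathcal P$ and has reach 1.

An ellipsoid in $\mathcal P$ with reach at least $1-\beta$ contains, for each $i$, a point with $w_i\ge1-\delta^2$. That point has $|w_j|\le2\delta$ for $j\ne i$. These $m$ points form a strictly diagonally dominant matrix, so the ellipsoid has dimension at least $m-1$. Apply Proposition 1. ∎

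## 4 Algorithm and main result

The algorithm is for the identity link. Fix one vector $\mu$ from Fact 1, and set
$$k=1+\lfloor\log_2(|\mathcal S|+1)\rfloor.$$
For $p=(\theta,A)$ write
$$u_p(x)=\langle\theta,x\rangle+\|x\|_A,\qquad F(p)=\sum_s\mu_s\min\{1,\max_{X_s}u_p\}.$$
By continuity, it suffices to study $F$ on $\Omega=\{\|\theta\|<1,\ 0\preceq A\prec\Gamma^2I\}$. For a subspace $W$, let $p|_W$ denote the restrictions to $W$ of the linear form $\theta$ and the quadratic form $A$.

**Profiles.** Call $p$ *regular* if $u_p$ is injective on $X\cup\{0\}$ and never equals 1 there. For fixed $A$, this excludes finitely many hyperplanes of $\theta$.

Choose a nonzero rational vector on each line spanned by a nonzero feature, and let $\mathcal D$ consist of these vectors and their negatives. At a regular $p$, let $x_s$ maximize $u_p$ over $X_s$. The *profile* $\alpha(p)$ has coordinates
$$\alpha_\infty=\sum_{s:\,u_p(x_s)>1}\mu_s,\qquad\alpha_z=\sum_{s:\,x_s=tz,\ t>0,\ u_p(x_s)<1}\mu_s\,t\quad(z\in\mathcal D).$$
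Then
$$F(p)=\alpha_\infty(p)+\sum_{z\in\mathcal D}\alpha_z(p)\,u_p(z).\tag{1}$$
A profile is *null* if $\alpha_\infty=0$, $\sum_z\alpha_zz=0$, and $\alpha_z+\alpha_{-z}=0$ for all $z$. A null profile makes (1) vanish. Let $\bar\alpha$ be the profile at one fixed rational regular point of $\Omega$ with $A=0$.

**Sparse polynomials.** Each coordinate of $\alpha(p)-\bar\alpha$ is a multilinear polynomial in Boolean variables $b_y=\mathbf 1\{u_p(y)<c\}$, for a suitable level $c$.

For the index $\infty$, take $c=1$, $W_0=\{0\}$ and
$$G_0=-\bar\alpha_\infty+\sum_s\mu_s\Big(1-\prod_{x\in X_s}b_x\Big).$$
For an index $z\in\mathcal D$, take $c=u_p(z)$ and $W_0=\mathbb Rz$. For each state with a feature on the ray $\mathbb R_{>0}z$, let $t_sz$ be the one that maximizes $u_p$, and take
$$G_0=-\bar\alpha_z+\sum_{s:\,t_sc<1}\mu_st_s\prod_{x\in X_s\setminus\mathbb R_{>0}z}b_{x/t_s}.$$
In both cases $G_0$ has at most $|\mathcal S|+1$ monomials, and $c$ and $G_0$ depend only on $p|_{W_0}$. Let $Y$ be the set of subscripts $y$ appearing in the formula. We write $G(p)$ for the value of a polynomial $G$ at the variables determined by $p$, and $\partial_y$ for its formal derivative in $b_y$.

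A *certificate* is an index together with a point $\bar p\in\Omega$ such that, with $c$ and $G_0$ computed from $\bar p$:

- $c\ne0$, and for a finite index, $t_sc\ne1$ whenever $t_s$ is defined;
- the set $Z=\{y\in Y:u_{\bar p}(y)=c\}$ is linearly independent modulo $W_0$;
- $(\partial_ZG_0)(\bar p)\ne0$, where $\partial_Z=\prod_{y\in Z}\partial_y$.

These conditions can be checked exactly, and Lemma 1 shows that they refute closure. The following procedure turns a violating point into a certificate of low rank.

**Algorithm 1 (compression).** The input is a regular $p$ with $A\succ0$ and an index at which $\alpha(p)$ and $\bar\alpha$ differ. Start with $W=W_0$ and $G=G_0$, and repeat:

1. Call $y$ *heavy* if $b_y$ occurs in more than half of the monomials of $G$.
2. *Fix.* If some heavy $y$ has $u_p(y)>c$, substitute $b_y=0$ in $G$, replace $W$ by $W+\mathbb Ry$, and start the next round.
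3. *Anchor.* Using only $G$ and $p|_W$, find a vector $\bar\theta$ with $\bar\theta|_W=\theta|_W$ and a linear projection $J$ onto $W$ such that $\bar p=(\bar\theta,J^\top AJ)$ lies in $\Omega$. Require $u_{\bar p}(y)<c$ for heavy $y$, and $u_{\bar p}(y)\ne c$ for $y\in Y\setminus W$.
4. *Stop.* If $G(\bar p)\ne0$, return $\bar p$.
5. *Slide.* Add to $p$ a tiny random perturbation that preserves $p|_W$. With $J_t=(1-t)I+tJ$, follow the path
$$\Phi_t(p)=\big((1-t)\theta+t\bar\theta,\ J_t^\top AJ_t\big),\qquad0\le t\le1,$$
to the first point where some $y\in Y\setminus W$ has $u(y)=c$ and $\partial_yG\ne0$. Replace $p$ by this point, $G$ by $\partial_yG$, and $W$ by $W+\mathbb Ry$.

The *transcript* records the index, the type of each round, and a state-action pair naming the chosen $y$. For a slide, it also records which of the at most two solutions of $u_{\Phi_t(p)}(y)=c$ was used. The transcript determines the final subspace $W^*$.

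The test has no violating point to start from. It guesses enough information to replay a run.

**Algorithm 2 (test).**

1. Reject if $r$ is not linear, or if $\bar\alpha$ is not null for some $\mu$.
2. For every $\mu$ and every transcript of at most $k$ rounds, draw $(N/\varepsilon)^{O(k^2)}$ guesses of $p|_{W^*}$ as in Appendix B.4. Replay the transcript on each guess, and reject if the result is a certificate.
3. Otherwise accept.

### 4.1 Main result

**Theorem 1.** For the identity link and $\varepsilon\in(0,1)$, Algorithm 2 uses $(N/\varepsilon)^{O(\log^2|\mathcal S|)}$ bit operations. It always accepts a closed MDP. It rejects an MDP of defect at least $\varepsilon$ with probability at least $2/3$.

The dimension and the number of actions do not appear in the exponent.

The *randomized Exponential Time Hypothesis* states that, for some $a>0$, no bounded-error algorithm decides 3-SAT on $n$ variables in time $O(2^{an})$ (Impagliazzo and Paturi, 2001; Dell et al., 2014).

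**Theorem 2.** Fix any link satisfying Assumption 1. The following hold even for Bellman complete MDPs of horizon 2.

(a) Deciding optimistic closure is coNP-hard for MDPs with 18 states.

(b) Under the randomized Exponential Time Hypothesis, no bounded-error algorithm with running time $(N/\varepsilon)^{o(\log^2|\mathcal S|)}$ distinguishes optimistic closure from defect at least $\varepsilon$.

The analysis of Algorithm 1 also shows how much of $\mathcal G_{\rm up}$ the assumption depends on.

**Theorem 3.** For the identity link, an MDP that is closed up to rank $k=1+\lfloor\log_2(|\mathcal S|+1)\rfloor$ is closed.

By Proposition 2, the statement is false with $k-3$ in place of $k$.

## 5 Proof Sketch

We state the main lemmas here and prove them in Appendices B and C.

**Constancy of the profile.** Bonuses along different lines are linearly independent functions, so they cannot cancel in (1). This turns an identity for $F$ into a separate identity for each sparse polynomial.

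**Lemma 1.** Let $j\ge2$, and suppose that $F$ vanishes at all points of $\Omega$ of rank at most $j$. Then $\bar\alpha$ is null, and there is no certificate of rank at most $j$.

**Compression.** The function $t\mapsto u_{\Phi_t(p)}(y)$ is convex, so heavy variables stay equal to 1 during a slide. The derivative is therefore taken in a variable that occurs in at most half of the monomials. Fixing a heavy variable to zero also removes at least half of them.

**Lemma 2.** On a valid rational input $p\in\Omega$, Algorithm 1 returns a certificate of rank at most $k$ within $k$ rounds, with probability at least $2^{1-k}$.

**The guessing argument.** A run may be very sensitive to its starting point, so rounding that point need not preserve it. However, the run depends on only $O(k^2)$ coordinates. A violation of size $\varepsilon$ supplies a whole cube of starting points, and a random guess has a fair chance of matching one of them exactly in those coordinates.

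**Lemma 3.** The output of a successful run is determined by its transcript, its random perturbations, and the initial $p|_{W^*}$. If the initial coordinates have at most $B$ bits, the output can be computed from these data and verified in time $(N^kB)^{O(1)}$.

**Lemma 4.** If the defect is at least $\varepsilon$ and step 1 of Algorithm 2 does not reject, then step 2 finds a certificate with probability at least $2/3$.

**The reduction.** Two affine functions that are nonnegative on an ellipsoid and vanish at a common point of it are proportional on it. We create $\ell+1$ families of proportional functions and compare them at $\ell+1$ other points. This enforces $\ell^2$ quadratic equations with only $2\ell+2$ targets.

**Lemma 5.** Given a 3-CNF formula on $n=\ell^2L$ variables and any $\Gamma\le n^{O(1)}$, one can construct in time $2^{O(\ell)}n^{O(1)}$ a Bellman complete MDP with $4^{\ell+1}+2$ states. If the formula is unsatisfiable, optimistic closure holds. If it is satisfiable, the defect is at least $2^{-O(\ell+L)}n^{-O(1)}$.

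**Wrapping up.** Lemma 1 with $j=\max\{2,d\}$ shows that Algorithm 2 never rejects a closed MDP. There are $N^{O(k)}$ transcripts, so Lemmas 3 and 4 give Theorem 1.

For Theorem 3, suppose the MDP is closed up to rank $k$ but some $F$ is not identically zero. Then $F(p)\ne0$ at a rational regular point with $A\succ0$. By (1), $\alpha(p)$ is not null, so it differs from the null profile $\bar\alpha$. Lemma 2 yields a certificate of rank at most $k$, contradicting Lemma 1.

For Theorem 2(a), take $\ell=1$ in Lemma 5. For (b), pad the formula and take $\ell=L=\lceil n^{1/3}\rceil$. Then $N/\varepsilon=2^{O(\ell)}$ and $\log|\mathcal S|=\Theta(\ell)$, so the stated running time would be $2^{o(n)}$. ∎

## 6 Discussion

Optimistic closure is intractable to verify exactly. For the identity link, testing it to accuracy $\varepsilon$ has exponent $\Theta(\log^2|\mathcal S|)$ under the randomized Exponential Time Hypothesis. This exponent counts the entries of the bonus matrix on the few directions that matter.

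Some questions remain. Theorems 1 and 3 use the identity link, whereas the lower bounds hold for every link, and we do not know whether a nonlinear link makes testing harder. The test may also reject an MDP whose defect is positive but far below $\varepsilon$. A version that tolerates such errors would be needed to work with an estimated model.

## Appendix A: Proofs of basic results

*Proof of Fact 1.* Let $\Pi$ be the orthogonal projector of $\mathbb R^{\mathcal S\times\mathcal A}$ onto the orthogonal complement of the linear functions, and suppose $\Pi r=0$. Take the vectors $\mu$ to be the rows of $\Pi P$. Their $\ell_1$ norms are at most $\sqrt{|\mathcal S||\mathcal A|}$. The coordinates of $\Pi\mathcal Tg$ are the numbers $F_\mu(g)$, and $\mathcal Tg-\Pi\mathcal Tg$ is linear. ∎

*Proof of Fact 2.* The maximum equals $a_0+\int_{a_0}^\infty\big(1-\prod_{j\in I}\mathbf 1\{a_j\le t\}\big)\,dt$. Its alternating sum over $I$ is $-\int_{a_0}^\infty\prod_{j\ge1}\mathbf 1\{a_j>t\}\,dt$. ∎

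## Appendix B: Proofs for Theorems 1 and 3

The standard tools (T1)–(T4) are stated in Appendix D.

### B.1 Proof of Lemma 1

Write $A=U^\top U$ with $U\in\mathbb R^{j\times d}$. The parameters $(\theta,U)$ range over the convex open set $\|\theta\|<1$, $\|U\|_{\rm op}<\Gamma$.

*Independence.* Take one $z\in\mathcal D$ from each line. We claim that the functions $1$ and $\|Uz\|$ are linearly independent on every nonempty open set of matrices. They are analytic where all $Uz\ne0$. That set is connected by (T1), because $j\ge2$, so a linear relation extends to all matrices. At a matrix that annihilates exactly one of the chosen vectors, only the corresponding function is nondifferentiable. Its coefficient must vanish, and the claim follows.

Near a regular point the profile is constant. Equation (1) and independence therefore show that every profile is null.

*Constancy.* Call the following functions *comparisons*: $u(x)-u(x')$ for distinct $x,x'\in X\cup\{0\}$, and $u(x)-1$ for $x\in X\setminus\{0\}$. Each is the sum of $\langle\theta,v\rangle$, with $v\ne0$, and a combination of $1$ and the norms $\|Uz\|$. Each involves features on one or two lines.

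Proportional comparisons involve the same lines. Indeed, if there are two lines, both norms appear and identify them. If there is one, at most one norm appears and $v$ spans the line.

Two comparisons that are not proportional have a common zero set of codimension at least 2. This is clear if their vectors $v$ are independent. Otherwise, eliminating $\theta$ gives a nontrivial relation in $U$ alone, whose zero set has empty interior by independence. One nontrivial linear equation in $\theta$ remains.

Remove all these common zero sets. By (T1), what is left is connected. Near any remaining point, only mutually proportional comparisons can change sign. Two nearby profiles can therefore differ only in $\alpha_\infty$ and on at most two lines. Their difference is null, and a null vector supported on at most two lines is zero. So the profile extends to a locally constant function, and it equals $\bar\alpha$ at all regular points of rank at most $j$.

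*Certificates.* Suppose $\bar p$ is a certificate of rank at most $j$. Because $Z$ is independent modulo $W_0$, small changes of $\theta$ orthogonal to $W_0$ realize all $2^{|Z|}$ patterns of strict inequalities on $Z$. They leave $c$ and the other variables unchanged.

The number $(\partial_ZG_0)(\bar p)$ is the alternating sum of the resulting values of $G_0$, so one of these values is nonzero. All comparisons that determine this coordinate of the profile are now strict. A further small change of $\theta$ gives a regular point with the same $A$ and with profile different from $\bar\alpha$. This is a contradiction. ∎

### B.2 Proof of Lemma 2

Let $Z$ be the set of vectors chosen in slides so far. We maintain the invariant
$$p\in\Omega,\qquad A\succ0,\qquad G(p)\ne0,\qquad\{y\in Y:u_p(y)=c\}=Z\subseteq W.$$
It holds initially by regularity. Also $c\ne0$, since a coordinate $\alpha_z$ can vary only if its ray contains a feature. Variables in $Z$ do not occur in $G$. A fixing round preserves the invariant and removes more than half of the monomials.

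*The anchor exists.* If no fixing is possible, all heavy $y$ have $u_p(y)<c$. Take $\bar\theta=\theta$, and let $J$ be the $A$-orthogonal projection onto $W$. Then $J^\top AJ\preceq A$, so $\bar p\in\Omega$ and the heavy inequalities hold. A small change of $\bar\theta$ orthogonal to $W$ removes any equalities outside $W$. Since $J$ has range $W$, all these conditions depend on $p$ only through $p|_W$.

*The path.* Let $\mathcal F$ be the affine space of parameters that agree with $p$ on $W$. For $t<1$, the matrix $J_t$ is invertible and is the identity on $W$. So $\Phi_t$ is an affine bijection of $\mathcal F$ that preserves positive definiteness, while $\Phi_1$ maps all of $\mathcal F$ to $\bar p$.

The function $t\mapsto\|J_tx\|_A$ is convex for every $x$. Hence the path stays in $\Omega$, and heavy variables stay equal to 1.

For $y\in Y\setminus W$, the function $u_{\Phi_t(p)}(y)$ is convex, is analytic on $[0,1)$, and differs from $c$ at both endpoints. It therefore equals $c$ at most twice. Any such time is a root of a nonzero polynomial of degree at most 2, obtained by squaring.

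*Crossings occur one at a time.* Take distinct $y,y'\in Y\setminus W$. If they are positive multiples of each other, they cannot both have value $c\ne0$. Otherwise, we claim that their differentials along $\mathcal F$ are independent wherever $A\succ0$.

The direction space of $\mathcal F$ consists of pairs $(\vartheta,S)$ with $\vartheta\perp W$ and with $S$ symmetric and zero on $W\times W$. On it,
$$du(y)[\vartheta,S]=\langle\vartheta,y\rangle+\frac{y^\top Sy}{2\|y\|_A}.$$
Suppose $du(y')=\rho\,du(y)$. Taking $S=0$ shows that $y'-\rho y\in W$, so $\rho\ne0$. Choose $v\perp W$ with $\langle v,y\rangle=1$, and use the direction $(0,\,vw^\top+wv^\top)$ for arbitrary $w$. This gives $y'/\|y'\|_A=y/\|y\|_A$, a contradiction.

The set where $u(y)=u(y')=c$ thus has codimension at least 2 among positive definite points of $\mathcal F$. By (T1), the positive definite starting points whose paths meet it form a set with empty interior.

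Meeting this set means that two quadratic equations and two affine inequalities in $t$ have a common solution in $[0,1)$. Their ten coefficients are polynomials of degree at most 2 in the starting point. Eliminating $t$ gives a fixed Boolean combination of $O(1)$ sign conditions of degree $O(1)$. Because the bad set has empty interior, each of its points is a zero of one of these polynomials that is not identically zero on $\mathcal F$.

There are at most $N^2$ pairs $y,y'$. Draw the perturbation from a grid with a sufficiently large multiple of $N^2$ values per coordinate, in a fixed rational basis of the direction space. Take the mesh small enough to preserve the invariant; Section B.3 gives a bound that can be fixed in advance. By (T2), with probability at least $1/2$ no two crossings coincide.

*Progress.* The value of $G$ is nonzero at the start of the path and zero at its end. It therefore changes at some crossing, where exactly one variable $b_y$ changes. At that point $\partial_yG\ne0$, so the slide ends and the invariant is restored. The chosen $y$ is not heavy, so at most half of the monomials survive.

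A nonzero polynomial has at least one monomial. The algorithm thus stops after at most $k-1$ fixing or sliding rounds, with $\dim W\le k$. In particular, $\bar p$ has rank at most $k$.

Each vector of $Z$ was outside $W$ when it was chosen, so $Z$ is independent modulo $W_0$. Values on $W$ never change. Hence $Z$ is exactly the set of equalities at $\bar p$, and the variables that were fixed to zero are zero there. It follows that $(\partial_ZG_0)(\bar p)=G(\bar p)\ne0$. The conditions on $c$ are inherited from the regular input. ∎

### B.3 Proof of Lemma 3

In every round, $J$ has range in $W^*$, so $J_t$ preserves $W^*$. Therefore $\Phi_t(p)|_{W^*}$ is determined by $p|_{W^*}$ and the anchor. The chosen $y$ lies in $W^*$, so its crossing time is determined too. Induction on the rounds proves the first claim.

For the cost, note that $c$ and each crossing time require at most one square root. All coordinates thus lie in a field of degree at most $2^k=O(N)$. Suppose their logarithmic heights in round $i$ are at most $B_i$. By (T3), each nonzero number among
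$$u_p(y)-c,\qquad1-\|\theta\|^2,\qquad\det A,\qquad\det(\Gamma^2I-A)$$
has absolute value at least $2^{-N^{O(1)}B_i}$. The smallest eigenvalues of the two matrices obey a bound of the same form. A perturbation mesh of this order therefore preserves the invariant.

Apart from avoiding equalities, the anchor conditions are convex in $(\bar\theta,J)$:
$$\|\bar\theta\|<1,\qquad\|A^{1/2}J\|_{\rm op}<\Gamma,\qquad\langle\bar\theta,y\rangle+\|Jy\|_A<c\quad(y\text{ heavy}).$$
The solution $\bar\theta=\theta$ with the $A$-orthogonal projection has slack at least $2^{-N^{O(1)}B_i}$. All solutions have norm at most $2^{N^{O(1)}B_i}$.

Apply (T4) in the affine space of admissible $(\bar\theta,J)$, using a rational basis of its direction space, and round the free coordinates to $N^{O(1)}B_i$ bits. The equalities to be avoided define at most $N$ hyperplanes in $\bar\theta$. One of $dN+1$ small displacements along a moment curve in $W^\perp$ avoids them all. This defines the anchor by a deterministic rule that sees only $G$, $p|_W$ and the bound $B_i$.

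The crossing time solves an equation of degree at most 2, so (T3) allows $B_{i+1}=N^{O(1)}B_i$. Hence $B_k=N^{O(k)}B$. By the same separation bound, every required sign can be decided using $N^{O(k)}B$ digits. A replay on an incorrect guess is abandoned if a step fails or exceeds these bounds. ∎

### B.4 Proof of Lemma 4

By Fact 1, some $F$ attains absolute value at least $\varepsilon$. Moreover,
$$|F(p)-F(p')|\le N\big(\|\theta-\theta'\|+\|A-A'\|_{\rm op}^{1/2}\big).$$
Let $D=d+d(d+1)/2$ be the number of coordinates of $p$. For a suitable integer $Q_0=(N/\varepsilon)^{O(1)}$ fixed in advance, put $\rho=1/Q_0$. There is then a point $p_0\in(\rho\mathbb Z)^D$ such that the cube $p_0+[-\rho,\rho]^D$ lies in $\Omega$, with $A\succ0$ and $F\ne0$ throughout.

*The guesses.* For a subspace $W$ spanned by at most $k$ features, with orthogonal projector $\Pi$, put $\Pi_Wp=(\Pi\theta,\Pi A\Pi)$. This has the same restriction to $W$ as $p$.

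The set $\Pi_W\Omega$ has dimension $O(k^2)$ and radius $N^{O(1)}$. We can therefore list $(N/\varepsilon)^{O(k^2)}$ points $p_1$, independently of $p_0$, one of which satisfies
$$\|\Pi_W(p_0-p_1)\|_\infty\le\rho/D.\tag{2}$$
They can be given a common denominator $Q_1=(N/\varepsilon)^{O(1)}$ that is divisible by $Q_0$.

Let $Q$ be $4N^2DQ_1$ times the product of the squared common denominators of all these projectors. It has $N^{O(k)}+O(\log(1/\varepsilon))$ bits. Let $\Xi$ and $\Xi'$ be the sets of points of $(Q^{-1}\mathbb Z)^D$ with sup norm at most $\rho$ and $\rho(1+1/D)$, respectively. Then $|\Xi'|\le(1+1/D)^D|\Xi|\le3|\Xi|$.

For each transcript and each point $p_1$ listed for its subspace $W^*$, Algorithm 2 makes $N^{O(k)}$ independent guesses $(p_1+\xi')|_{W^*}$, with $\xi'$ uniform in $\Xi'$. Each replay uses fresh random perturbations.

*Success probability.* Imagine running Algorithm 1 from $p_0+\xi$, with $\xi$ uniform in $\Xi$. Each comparison is a nonconstant affine function of $\theta$, so this point is regular with probability at least $1/2$. Its profile then differs from the null profile $\bar\alpha$, and we use the first index of disagreement.

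By Lemma 2, the run succeeds with probability at least $2^{-k}$. Hence, for some fixed transcript, it succeeds with that transcript with probability at least $N^{-O(k)}$.

Choose $p_1$ satisfying (2) for the subspace $W^*$ of this transcript, and put $v=\Pi_{W^*}(p_0-p_1)$. Our choice of $Q$ gives
$$v+\Xi\subseteq\Xi',\qquad(p_1+v+\xi)|_{W^*}=(p_0+\xi)|_{W^*}.$$
The event $\xi'\in v+\Xi$ has probability at least $1/3$. Conditional on it, the guess has exactly the distribution of the restricted starting point of the imagined run. By Lemma 3, each guess finds a certificate with probability at least $N^{-O(k)}$. Repetition completes the proof. ∎

## Appendix C: Proof of Lemma 5

Notation in this appendix is local. Assume each clause has exactly three literals, allowing repetitions. Divide the variables into blocks $(i,j)\in[\ell]^2$ of size $L$.

Introduce a coordinate $b_a\in[0,1]$ for each variable. For each pair $a<a'$ in one block, introduce $b_{aa'}\in[0,1]$ with $b_{aa'}\ge b_a+b_{a'}-1$. Require the three literals of each clause, read as $b_a$ or $1-b_a$, to sum to at least 1. Call the resulting polytope $\mathcal Z$. The point with all coordinates $1/2$ satisfies each inequality with slack at least $1/2$.

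Number the variables within each block from 1 to $L$, and put $\omega_a=9^{-a}/\ell$. For block $(i,j)$ define the linear functions
$$U_{ij}=\sum_a\omega_ab_a,\qquad V_{ij}=\sum_a\omega_a^2b_a+2\sum_{a<a'}\omega_a\omega_{a'}b_{aa'}.$$
Both take values in $[0,1/(8\ell)]$ on $\mathcal Z$.

**Lemma 6.** If the formula is satisfiable, some point of $\mathcal Z$ has $V_{ij}=U_{ij}^2$ in every block. If some point of $\mathcal Z$ has $V_{ij}-U_{ij}^2<\omega_L^2/12$ in every block, the formula is satisfiable.

*Proof.* For the first claim, take a satisfying assignment and $b_{aa'}=b_ab_{a'}$.

For the second, put $r_a=\min\{b_a,1-b_a\}$. Then $b_a(1-b_a)\ge r_a/2$ and $b_{aa'}-b_ab_{a'}\ge-r_a$. Since $\sum_{a'>a}\omega_{a'}\le\omega_a/8$,
$$V_{ij}-U_{ij}^2\ge\sum_a\omega_ar_a\Big(\frac{\omega_a}2-2\sum_{a'>a}\omega_{a'}\Big)\ge\frac14\sum_a\omega_a^2r_a.$$
Thus every $r_a<1/3$. Each clause has a literal of value at least $1/3$, hence above $2/3$, and rounding satisfies it. ∎

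**Lemma 7.** Let affine functions satisfy $0\le x\le t\le2$ on an ellipsoid with center $w_c$, where $t(w_c)>0$. If $t\le\delta^2$ somewhere on the ellipsoid, then $|x-\xi t|\le4\delta$ throughout it, where $\xi=x(w_c)/t(w_c)$.

*Proof.* Parametrize the ellipsoid by the unit ball, and let $v_0$ be a point where $t\le\delta^2$. Each of $x$ and $t$ has the form $a_0-\langle a,v\rangle$ with $\|a\|\le a_0\le2$. Hence
$$\|a-a_0v_0\|^2\le2a_0(a_0-\langle a,v_0\rangle)\le4\delta^2.$$
Each function is therefore within $2\delta$ of its central value times $1-\langle v_0,v\rangle$. The claim follows because $0\le\xi\le1$. ∎

**The polytope.** Set $\delta=\omega_L^2/1000$. Use coordinates $y_0,\dots,y_\ell$, coordinates $t_0,\dots,t_\ell$, coordinates $x_{ij}$ for $i,j\in[\ell]$, and a vector $\zeta$ in the space of $\mathcal Z$. Impose
$$|y_j|\le1,\qquad0\le t_i\le2,\qquad0\le x_{ij}\le t_i,\qquad\zeta\in t_0\mathcal Z.$$
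The last condition means the homogenized inequalities of $\mathcal Z$. Define sets of affine functions
$$\Psi_0=\{t_0-1\}\cup\{t_i-1,\ \ x_{ij}-U_{ij}(\zeta):i,j\in[\ell]\},$$
$$\Psi_j=\{t_0-1\}\cup\{t_i-1-U_{ij}(\zeta),\ \ x_{ij}-U_{ij}(\zeta)-V_{ij}(\zeta):i\in[\ell]\}\qquad(j\in[\ell]).$$
Finally impose
$$y_j\pm\delta\psi\le1+2\delta^2\qquad(0\le j\le\ell,\ \psi\in\Psi_j).\tag{3}$$
This defines $\mathcal P$.

The point with $y=0$, $t=1$ and all other coordinates $1/2$ has slack at least $1/2$ in every constraint. Take it as the origin. The targets are the $m=2\ell+2$ functionals $y_j$ and $1-t_i$. Apply Proposition 1 with $\beta=\delta^2$ and $\Lambda=n^{O(1)}$.

**A satisfying assignment gives reach 1.** Let $\zeta^*$ be the point from Lemma 6, and write $U^*_{ij}=U_{ij}(\zeta^*)$. Map the unit ball with coordinates $v_0,\dots,v_\ell,v_*$ affinely by
$$y_j=v_j,\qquad t_0=1-v_*,\qquad t_i=1+\sum_{j\ge1}U^*_{ij}v_j-\Big(1-\sum_{j\ge1}(U^*_{ij})^2\Big)^{1/2}v_*,$$
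$$x_{ij}=U^*_{ij}t_i,\qquad\zeta=t_0\zeta^*.$$
Each $y_j$ ranges over $[-1,1]$ and each $t_i$ over $[0,2]$. The reach is therefore 1, and only (3) needs checking.

Each $\psi\in\Psi_j$ is 2-Lipschitz in $v$ and vanishes at the basis vector $e_j$. For $j\ge1$ this uses $V_{ij}(\zeta^*)=(U^*_{ij})^2$. With $s=\|v-e_j\|$, we have $v_j\le1-s^2/2$, and so
$$y_j+\delta|\psi|\le1-s^2/2+2\delta s\le1+2\delta^2.$$
Proposition 1(b) gives the claimed defect.

**Reach at least $1-\delta^2$ gives a satisfying assignment.** Let $E\subseteq\mathcal P$ be an ellipsoid with this reach. Each $t_i$ is at most $\delta^2$ somewhere on $E$. By (3), for each $j$ there is also a point $w_j\in E$ with $|\psi(w_j)|\le3\delta$ for all $\psi\in\Psi_j$.

Each $t_i$ is nonnegative on $E$ and positive at $w_0$, so it is positive at the center. Let $\zeta^*\in\mathcal Z$ be the value of $\zeta/t_0$ at the center. Fix a block $(i,j)$, and abbreviate $U^*=U_{ij}(\zeta^*)$ and $V^*=V_{ij}(\zeta^*)$. By Lemma 7, there is $\xi\in[0,1]$ such that, throughout $E$,
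$$|U_{ij}(\zeta)-U^*t_0|,\quad|V_{ij}(\zeta)-V^*t_0|,\quad|x_{ij}-\xi t_i|\ \le\ 4\delta.$$
At both $w_0$ and $w_j$, the values $U_{ij}(\zeta)$ and $V_{ij}(\zeta)$ are thus within $7\delta$ of $U^*$ and $V^*$.

The constraints at $w_0$ give $|\xi-U^*|\le17\delta$. The constraints at $w_j$ give
$$|t_i-1-U^*|\le10\delta,\qquad|\xi t_i-U^*-V^*|\le21\delta.$$
Since $t_i\le2$, we also have $|\xi t_i-U^*(1+U^*)|\le44\delta$ at $w_j$. Consequently
$$|V^*-(U^*)^2|\le65\delta<\omega_L^2/12.$$
Lemma 6 shows that the formula is satisfiable. For an unsatisfiable formula, Proposition 1(a) therefore gives optimistic closure.

**Bellman completeness.** A single point cannot satisfy both $t_0\le\delta^2$ and $|t_0-1|\le3\delta$. So every ellipsoid of dimension zero in $\mathcal P$ has reach below $1-\beta$, and Proposition 1(a) applies at rank zero for every formula. ∎

## Appendix D: Standard tools

**(T1) Semialgebraic sets.** Projections of semialgebraic sets are semialgebraic, and semialgebraic maps do not increase dimension (Basu et al., 2006). Removing a closed semialgebraic set of codimension at least 2 from a connected open subset of Euclidean space leaves it connected.

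**(T2) Random evaluation** (Schwartz, 1980). A nonzero polynomial of degree $e$ vanishes at a uniformly random point of a product grid with $q$ values per coordinate with probability at most $e/q$.

**(T3) Heights** (Waldschmidt, 2000, Chapter 3). The absolute logarithmic height satisfies $h(1/a)=h(a)$ and $h(\sqrt a)=h(a)/2$. For a nonzero integer polynomial $R$,
$$h(R(a_1,\dots,a_n))\le\log\|R\|_1+\sum_i\deg_i(R)\,h(a_i).$$
A nonzero algebraic number of degree $e$ satisfies $|a|\ge\exp(-e\,h(a))$.

**(T4) The ellipsoid method** (Grötschel et al., 1988). Consider convex $L$-Lipschitz inequalities on a ball of radius $R$, whose values can be approximated in polynomial time. If some point satisfies them with slack $\sigma$, a point with slack $\sigma/2$ can be found deterministically in time polynomial in the input length and $\log(LR/\sigma)$.

## References

- S. Basu, R. Pollack and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2006.
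- H. Dell, T. Husfeldt, D. Marx, N. Taslaman and M. Wahlén. Exponential time complexity of the permanent and the Tutte polynomial. *ACM Trans. Algorithms*, 2014.
- C. Fan. Computationally efficient reinforcement learning under linear Bellman completeness. arXiv:2612.08768, 2026.
- M. Fredman and L. Khachiyan. On the complexity of dualization of monotone disjunctive normal forms. *J. Algorithms*, 1996.
- V. Froese, M. Grillo, C. Hertrich and M. Stargalla. Parameterized hardness of zonotope containment and neural network verification. ICLR, 2026. arXiv:2509.22849.
- N. Golowich and A. Moitra. Linear Bellman completeness suffices for efficient online reinforcement learning with few actions. COLT, 2024.
- M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- J. He, H. Zhao, D. Zhou and Q. Gu. Nearly minimax optimal reinforcement learning for linear Markov decision processes. ICML, 2023.
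- R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *J. Comput. System Sci.*, 2001.
- C. Jin, Z. Yang, Z. Wang and M. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT, 2020.
- N. Littlestone and M. Warmuth. Relating data compression and learnability. Technical report, 1986.
- T. Matsui. NP-hardness of linear multiplicative programming and related problems. *J. Global Optim.*, 1996.
- P. Pardalos and S. Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. *J. Global Optim.*, 1991.
- J. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. *J. ACM*, 1980.
- A. Sethi, K. S. Sagar, S. Agrawal, D. Basu and P. N. Karthik. Asymptotically optimal sequential testing with Markovian data. arXiv:2602.17587, 2026.
- M. Waldschmidt. *Diophantine Approximation on Linear Algebraic Groups*. Springer, 2000.
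- Y. Wang, R. Wang, S. S. Du and A. Krishnamurthy. Optimism in reinforcement learning with generalized linear function approximation. arXiv:1912.04136, 2019.
- A. Zanette, A. Lazaric, M. Kochenderfer and E. Brunskill. Learning near optimal policies with low inherent Bellman error. ICML, 2020.
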